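# On the label complexity of multi-objective learning from low-order trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegel, So, Park and Yang showed that, under the zero-one loss, knowing the optimal classifier of every task does not make trade-offs between tasks cheaper to learn. We ask what happens if every trade-off between at most $m$ of the $K$ tasks is solved in a small class $\mathcal H$. With $q$ labels, there is a sharp threshold at $m=q$. Below it the assumption is useless: competing with a larger class $\mathcal G$ takes order $d_{\mathcal G}/\varepsilon^2$ labels per task. From the threshold on, $\widetilde O(K^{q-1}d_{\mathcal H}/\varepsilon^{\max\{3,q\}})$ labels per task suffice to learn all linear trade-offs, even against all measurable classifiers. For every fixed $m$ with $q\le m<K$, this is optimal in $K$, $d_{\mathcal H}$ and $\varepsilon$ up to logarithms, once $d_{\mathcal H}$ is at least logarithmic. In particular, pairs of tasks suffice for binary classification, at a cost of $\varepsilon^{-3}$. They also suffice for every convex Lipschitz loss of a bounded scalar prediction.

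## 1 Introduction

In multi-objective learning (MOL), one model has to serve $K$ prediction tasks, and the learner must find a good model for every way of weighting them. These models can be far more complex than the solutions of the individual tasks. Wegel, So, Park and Yang [1] asked whether this complexity has to be paid for in labels. They assume that each task is solved in a small class, and they compete with a large class $\mathcal G$. For Bregman losses they remove $\mathcal G$ from the label complexity. For the binary zero-one loss they prove that this is impossible, even if the Bayes classifiers and the marginals are known.

Their hard instance is a conflict between two tasks. It leaves open whether such conflicts are the only obstacle, or whether new ones appear with three tasks, four tasks, and so on. This leads to our question:

> *If every trade-off between at most $m$ tasks is solvable in a class $\mathcal H$, how many labels are needed to learn all trade-offs between $K$ tasks?*

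The case $m=1$ is the setting of [1]. For $m=K$, empirical risk minimization over $\mathcal H$ works. To our knowledge, the cases in between have not been studied. With $q$ labels, our contributions are as follows.

- For $m<q$, we show that $\Omega(d_{\mathcal G}/\varepsilon^2)$ labels per task are necessary, even if all $m$-wise solutions and all marginals are given (Section 3.1).
- For $m\ge q$, we give a learner that uses $\widetilde O(K^{q-1}d_{\mathcal H}/\varepsilon^{\max\{3,q\}})$ labels per task, whatever $\mathcal G$ is. It needs no noise condition and no model of the conditional probabilities (Section 4.1).
- We prove a matching lower bound for every fixed $m$ with $q\le m<K$. Raising $m$ above $q$ therefore does not improve the rate (Section 4.2).
- We extend the binary result to convex losses such as the hinge and absolute losses, which [1] names as sharing the defect of the zero-one loss (Section 5.2).

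The reason for the positive result differs from the one in [1]. A Bregman loss lets the learner reconstruct each task's excess risk. Our assumption does not, because it leaves the noise level at each input free. Instead, at each input, the learner splits the desired weights into small groups of tasks that all prefer the same label.

## 2 Multi-objective learning with simple low-order trade-offs

### 2.1 Preliminaries

Task $k\in[K]$ consists of a distribution $P^k$ on $\mathcal X\times\mathcal Y$, with marginal $P^k_X$, and a loss $\ell_k:\mathcal Y\times[q]\to[0,1]$, where $q\ge2$. *Classification* means $\mathcal Y=[q]$ with the zero-one loss. Let $\mathcal F_{\rm all}$ be the set of measurable maps $\mathcal X\to[q]$. Write $\mathcal R_k$ for the risk, $\mathcal E_k=\mathcal R_k-\inf_{\mathcal F_{\rm all}}\mathcal R_k$ for the excess risk, and $\mathcal T_\lambda=\sum_k\lambda_k\mathcal E_k$ for the trade-off with weights $\lambda$ in the simplex $\Delta^{K-1}$.

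From $n$ labeled samples per task, the learner must return models $\widehat g_\lambda$ with

$$\mathbb P\Big(\forall\lambda\in\Delta^{K-1}:\ \mathcal T_\lambda(\widehat g_\lambda)-\inf_{g\in\mathcal G}\mathcal T_\lambda(g)\le\varepsilon\Big)\ge1-\delta. \tag{1}$$

This is the $\mathcal S_{\rm lin}$-MOL problem of [1], except that we allow $\widehat g_\lambda\notin\mathcal G$. The two agree when $\mathcal G=\mathcal F_{\rm all}$, as in Theorem 1 and in all our hard instances.

We write $d_{\mathcal H},d_{\mathcal G}\ge1$ for bounds on the Natarajan dimensions, which are VC dimensions when $q=2$. We assume the usual measurability conditions on $\mathcal H$; countability suffices. Constants $c,C>0$ depend only on $q$ and $m$. Throughout,

$$r=\max\{1,q-2\}.$$

### 2.2 Realizability of order $m$

A vector $\mu\in\mathbb R^K_+$ is *$m$-sparse* if it has at most $m$ nonzero entries. Fix versions $\bar\ell_{ka}(x)\in[0,1]$ of $\mathbb E[\ell_k(Y^k,a)\mid X^k=x]$. The assumption of [1] extends in two natural ways.

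**Definition 1.** The tasks satisfy

- $(\mathrm T_m)$ if, for every $m$-sparse $\mu$, some $h\in\mathcal H$ minimizes $\sum_k\mu_k\mathcal R_k$ over $\mathcal F_{\rm all}$;
- $(\mathrm L_m)$ if, for every $m$-sparse $\mu$, some $h\in\mathcal H$ has $h(x)\in\arg\min_a\sum_k\mu_k\bar\ell_{ka}(x)$ for all $x$.

The first condition concerns the trade-offs themselves. The second concerns only the label distributions and leaves the marginals arbitrary. For $m=1$, both say that $\mathcal H$ contains a Bayes predictor of each task. Under $(\mathrm L_m)$ we work in the ideal semi-supervised setting of [1], where the marginals are known.

To treat both at once, let $\nu=\sum_kP^k_X$ and $p_k=dP^k_X/d\nu\in[0,1]$.

- Under $(\mathrm T_m)$, set $\rho_k=1$ and $U_{ka}=p_k\bar\ell_{ka}$.
- Under $(\mathrm L_m)$, set $\rho_k=p_k$ and $U_{ka}=\bar\ell_{ka}$.

In either case the learner knows the local weights $w_k(x)=\lambda_k\rho_k(x)$. For a matrix $U$ with $q$ columns, define

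$$\operatorname{reg}_U(\mu,a)=\max_b\sum_k\mu_k(U_{ka}-U_{kb}),\qquad \operatorname{osc}_k(U)=\max_{a,b}(U_{ka}-U_{kb}).$$

Label $a$ is *optimal* at $\mu$ if $\operatorname{reg}_U(\mu,a)=0$. The regret is sublinear in $\mu$, and

$$\mathcal T_\lambda(g)-\inf_{\mathcal F_{\rm all}}\mathcal T_\lambda=\int\operatorname{reg}_{U(x)}\big(w(x),g(x)\big)\,d\nu(x). \tag{2}$$

## 3 Motivating the threshold: A hardness result

### 3.1 A lower bound for fewer than $q$ tasks at a time

**Proposition 1.** *Let $1\le m<q\le K$ and $\varepsilon\le c$. Let $|\mathcal X|=d_{\mathcal G}$, let $\mathcal G=\mathcal F_{\rm all}$, and let $\mathcal H$ be the constant classifiers. There is a family of classification instances satisfying $(\mathrm T_m)$ and $(\mathrm L_m)$ on which (1) with $\delta=1/6$ requires $n\ge c\,d_{\mathcal G}/\varepsilon^2$. This holds even if the learner is given the marginals and an optimal classifier for every $m$-sparse weight vector.*

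The proof is in Appendix A.4. The case $q=2$ corresponds to Proposition 1 of [1].

For intuition, let each of $q-1$ tasks favor its own label, and let label $q$ be a compromise that can win only when all of them are present and nearly balanced. One further task decides whether it does win. That task's opinion is invisible in every trade-off between fewer than $q$ tasks.

### 3.2 Two covering lemmas and a committee algorithm

At a fixed input, each label is optimal on a convex cone of weights. The first lemma therefore shows that the $q$-wise decisions determine an optimal decision for every weight vector.

**Lemma 1.** *If closed cones $F_1,\dots,F_q\subseteq\mathbb R^K_+$ cover the $q$-sparse vectors, then their convex hulls cover $\mathbb R^K_+$.*

The second lemma shows that, among $q$ tasks, a few decisions approximately determine the rest. A grid would use about $\tau^{-(q-1)}$ weight vectors. For $q\ge3$ the lemma saves a factor $1/\tau$, which the optimal rate requires.

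**Lemma 2.** *For $0<\beta\le\tau\le1/8$ there are probes $\omega_1,\dots,\omega_T\in\mathbb R^q_+$, with $T\le C\tau^{-r}\log^q(1/\beta)$, that have the following property. Call $U\in\mathbb R^{q\times q}$ consistent with $\theta\in[q]^T$ if $\theta_t$ is optimal at $\omega_t$ for all $t$. Then for every $\theta$, the closed convex cones*

$$C_a(\theta)=\Big\{\mu\in\mathbb R^q_+:\ \operatorname{reg}_U(\mu,a)\le\sum_k(\tau\mu_k+2\beta\|\mu\|_1)\operatorname{osc}_k(U)\ \text{ for all }U\text{ consistent with }\theta\Big\},$$

*for $a\in[q]$, cover $\mathbb R^q_+$.*

The proofs are in Appendices A.1 and A.2. From now on, set

$$J=\lfloor\log_2K\rfloor+1,\qquad\tau=\frac{\varepsilon}{16J},\qquad\beta=\frac{\tau}{2qK}.$$

**Committees.** Fix $\lambda$ and order the tasks so that $\lambda_1\ge\dots\ge\lambda_K$. A *committee* $\mathbf h$ has one member $h_{I,t}\in\mathcal H$ for each $q$-element set $I\subseteq[K]$ and each probe $t$. Let $C^I_a(\mathbf h,x)\subseteq\mathbb R^K_+$ be the cone $C_a\big((h_{I,t}(x))_t\big)$, placed on the coordinates $I$.

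By Lemma 2, Lemma 1 applies to $F_a=\bigcup_IC^I_a(\mathbf h,x)$. It gives a label $g_{\mathbf h}(x)$ and a decomposition

$$w(x)=\sum_I\mu^I(x),\qquad\mu^I(x)\in C^I_{g_{\mathbf h}(x)}(\mathbf h,x). \tag{3}$$

We take the smallest such label and the decomposition of least Euclidean norm, so both are measurable in $x$.

**Tests.** A rival committee $\mathbf h'$ answers $\mu^I(x)$ with the smallest label $b^I(x)$ such that $\mu^I(x)\in C^I_{b^I(x)}(\mathbf h',x)$. For $j\in[J]$, let

$$G_j=\{k\in[K]:2^{j-1}\le k<2^j\},\qquad\mathcal I_j=\{I:\min I\in G_j\}.$$

The *block* $\mathbf h_j$ consists of the members $h_{I,t}$ with $I\in\mathcal I_j$. With $0/0=0$, put

$$\varphi_{j,k}(x,y)=\sum_{I\in\mathcal I_j}\frac{\mu^I_k(x)}{\rho_k(x)}\Big[\ell_k\big(y,g_{\mathbf h}(x)\big)-\ell_k\big(y,b^I(x)\big)\Big].$$

The rival's empirical advantage on block $j$ is

$$\widehat\Gamma_j(\mathbf h,\mathbf h')=\sum_{k=1}^K\frac1n\sum_{l=1}^n\varphi_{j,k}(X^k_l,Y^k_l).$$

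**Algorithm 1 (Committee-MOL).** For each $\lambda$ in an $\ell_1$-net of $\Delta^{K-1}$ with radius $\varepsilon/2$ and size at most $(6/\varepsilon)^K$:

1. For $j=J,\dots,1$, choose
$$\widehat{\mathbf h}_j\in\arg\min_{\mathbf h_j}\ \max_{\mathbf h_1,\dots,\mathbf h_{j-1},\,\mathbf h'}\ \widehat\Gamma_j\big((\mathbf h_1,\dots,\mathbf h_j,\widehat{\mathbf h}_{j+1},\dots,\widehat{\mathbf h}_J),\mathbf h'\big),$$
breaking ties by a fixed rule.
2. Return $\widehat g_\lambda=g_{\widehat{\mathbf h}}$.

Every other $\lambda$ receives the model of a nearest net point.

## 4 Sample complexity from the threshold on

### 4.1 An upper bound that does not depend on $\mathcal G$

**Theorem 1.** *Let $K\ge q$ and $\varepsilon,\delta\in(0,1)$. Suppose that $(\mathrm T_q)$ holds, or that $(\mathrm L_q)$ holds and the marginals are known. For any losses $\ell_k:\mathcal Y\times[q]\to[0,1]$, Algorithm 1 satisfies (1) with $\mathcal G=\mathcal F_{\rm all}$ whenever*

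$$n\ \ge\ C\,\frac{K^{q-1}d_{\mathcal H}}{\varepsilon^{\max\{3,q\}}}\,\log^{2q+2}\Big(\frac{Kd_{\mathcal H}}{\varepsilon\delta}\Big).$$

The proof is in Appendix A.3. Under $(\mathrm T_q)$ the algorithm uses no unlabeled data.

**Proof outline of Theorem 1.** The assumption supplies a true committee, whose members are optimal at their probes. No rival has much advantage over a true block. Conversely, if the true committee has little advantage over $\mathbf h$, then $g_{\mathbf h}$ is nearly optimal.

Uniform convergence over all committees would cost $K^qTd_{\mathcal H}/\varepsilon^2$ labels per task. Fitting the blocks from light tasks to heavy tasks saves a factor $K$. The data of the roughly $2^j$ tasks in $G_j$ then influence only $2^jK^{q-1}T$ members.

### 4.2 A matching lower bound

**Theorem 2.** *Let $q\le m<K$, $\varepsilon\le c$ and $d_{\mathcal G}\ge d_{\mathcal H}\ge C\log(K/\varepsilon)$. There are classes $\mathcal H\subseteq\mathcal G$, of dimensions at most $d_{\mathcal H}$ and $d_{\mathcal G}$, and a family of classification instances satisfying $(\mathrm T_m)$ and $(\mathrm L_m)$, on which (1) with $\delta=1/6$ requires*

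$$n\ \ge\ c\,\min\Big\{\frac{d_{\mathcal G}}{\varepsilon^2},\ \frac{K^{q-1}d_{\mathcal H}}{\varepsilon^{\max\{3,q\}}}\Big\}. \tag{4}$$

*This holds even if the learner knows all marginals and all but one of the $P^k$, and has to solve only one trade-off.*

The proof is in Appendix A.4. Empirical risk minimization over $\mathcal G$ uses $\widetilde O(d_{\mathcal G}/\varepsilon^2)$ labels per task [2]. Together with Theorem 1, this shows that **(4) is the minimax label complexity up to logarithms**, under either assumption.

**Proof outline of Theorem 2.** Each input hides a bit that costs $1/\varepsilon^2$ labels to learn. One trade-off depends on all the bits, while every $m$-sparse trade-off depends on at most $d_{\mathcal H}/2$ of them. Randomly tilting the conflict behind Proposition 1 lets us hide order $d_{\mathcal H}\varepsilon^{-r}$ bits in this way. Repeating the construction for order $K^{q-1}$ groups of tasks gives the remaining factor.

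### 4.3 Discussion of the bounds

**Other scalarizations.** With randomized classifiers, Theorem 1 extends to all monotone scalarizations that are 1-Lipschitz in the supremum norm, including the Tchebycheff family.

To see this, fix $f\in\mathcal F_{\rm all}$. By (1) and the minimax theorem, some mixture of the returned models has excess risk at most $\mathcal E_k(f)+\varepsilon$ on every task. Another $O((K\log(6/\varepsilon)+\log(1/\delta))/\varepsilon^2)$ labels per task estimate the risks of all returned models to within $\varepsilon$. The best of them on task $k$ is within $\varepsilon$ of the Bayes risk, so the excess risks of all mixtures are known to within $3\varepsilon$. The mixture with the best estimated trade-off is therefore $7\varepsilon$-optimal, with probability at least $1-2\delta$.

**Limitations.** Algorithm 1 is not computationally efficient, and its outputs need not lie in a prescribed class $\mathcal G\ne\mathcal F_{\rm all}$. We have not optimized the logarithms or the dependence on $q$ and $m$.

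## 5 Examples

### 5.1 Binary classification

**Monotone likelihood ratios.** Let each task have a constant label and a density on $[0,1]$, and let all ratios of two densities be monotone. Then $(\mathrm T_2)$ holds for threshold classifiers, so $\widetilde O(K/\varepsilon^3)$ labels per task suffice.

Three-way trade-offs in this model already have infinite VC dimension. Give one label to a task with density $1$. Give the other label to two tasks with densities $2-2x$ and $2x+\sin(2\pi Nx)/(2\pi N)$, where $N\in\mathbb N$. The weights $(\frac12,\frac14,\frac14)$ are solved by the sign of $\sin(2\pi Nx)$.

**Shared label noise.** Let $Y^k\in\{\pm1\}$ and $\mathbb E[Y^k\mid X^k=x]=\xi(x)\langle u_k,x\rangle$ on $\mathbb R^d$, where $\xi\ge0$ is unknown and arbitrary. Then $(\mathrm L_2)$ holds for halfspaces, so with known marginals $\widetilde O(Kd/\varepsilon^3)$ labels per task suffice. The zero-one bound in [1, Appendix B] gives nothing here, because these regression functions have infinite pseudo-dimension.

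### 5.2 Convex losses

Definition 1 also makes sense for predictions in $[0,1]$.

**Corollary 1.** *Let each $\ell_k(y,\cdot)$ be convex and 1-Lipschitz on $[0,1]$, with finite risks. Let $\mathcal H$ have pseudo-dimension $d$. Under $(\mathrm T_2)$, or under $(\mathrm L_2)$ with known marginals, $\widetilde O(Kd/\varepsilon^3)$ labels per task suffice for (1) against all measurable predictors. For the absolute loss, $\Omega(Kd/\varepsilon^3)$ labels are necessary when $K\ge3$, $\varepsilon\le c$ and $d\ge C\log(K/\varepsilon)$.*

The proof is in Appendix A.5. The tasks may use different losses, such as hinge, absolute and quantile losses.

## 6 Related work

**Multi-objective learning.** Bounds that hold for all trade-offs and depend on the complexity of $\mathcal G$ appear in [2, 3]. The separation of $\mathcal H$ from $\mathcal G$ comes from [1], and our lower bounds build on its use of Assouad's method. Cheng et al. [4] extend the positive results of [1] to diffusion models, again with an assumption on each task separately. Wegel et al. [5] use a known Pareto front to learn a new task.

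**Few criteria at a time.** In convex multicriteria optimization, Pareto sets can be described through subproblems with few objectives, their number being controlled by the dimension of the decision space [6, 7]. Lemma 1 is an elementary statement in that tradition, proved by the usual Carathéodory argument. Since we apply it at each input, the number of labels takes the place of the dimension of the model class.

**Reductions and tests.** Reading a probability from a family of cost-sensitive classifiers is the probing reduction of Langford and Zadrozny [8]. The binary case of Lemma 2 rests on the same idea. Corollary 1 integrates over thresholds as in [9]. Choosing a model that no rival can refute is in the spirit of minimum distance estimation [10].

**Comparison of label complexities.** The table lists labels per task for the zero-one loss, up to logarithms and under the conditions of the cited results.

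| Assumption | Upper bound | Lower bound |
|---|---|---|
| $q=2$, $m=1$ | $d_{\mathcal G}/\varepsilon^2$ [2] | same [1] |
| $q=2$, regression functions of pseudo-dimension $d_\Theta$, unlabeled data | $d_\Theta/\varepsilon^4$ [1] | not given |
| $m<q\le K$ | $d_{\mathcal G}/\varepsilon^2$ [2] | same (Prop. 1) |
| $q\le m<K$, $\mathcal G$ unrestricted | $K^{q-1}d_{\mathcal H}/\varepsilon^{\max\{3,q\}}$ (Thm. 1) | same (Thm. 2) |

## 7 Conclusion

Under the zero-one loss with $q$ labels, the statistical cost of a large model class comes from conflicts among $q$ tasks. If these conflicts have simple solutions, all trade-offs can be learned at a cost that does not depend on $\mathcal G$, and (4) gives that cost up to logarithms. It remains open whether an efficient algorithm with an optimization oracle for $\mathcal H$ attains this rate, and what the corresponding rates are for convex losses of vector-valued predictions.

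## Appendix A: Proofs of the main results

We use three standard facts.

- **(F1)** For a set family of VC dimension at most $v$, a probability measure, and $\kappa\in(0,1)$, some $O_v(\kappa^{-1}\log(2/\kappa))$ points meet every member of measure at least $\kappa$ [11].
- **(F2)** A class of Natarajan dimension $d$ has at most $(Nq^2)^d$ restrictions to $N$ points [12, Lemma 29.4].
- **(F3)** Let $Z_1,\dots,Z_N$ be independent. Consider a family of tuples $(f_i)_{i\le N}$ with $|f_i|\le s_i$ that produces at most $\Pi$ value vectors on any sample. With probability at least $1-\delta$, every tuple satisfies
$$\Big|\sum_i\big(f_i(Z_i)-\mathbb Ef_i(Z_i)\big)\Big|\le C\|s\|_2\sqrt{\log(2\Pi/\delta)}.$$
This follows from symmetrization, Massart's lemma and McDiarmid's inequality [12, Chapter 26].

### A.1 Proof of Lemma 1

By homogeneity it suffices to cover $\Delta=\Delta^{K-1}$. Suppose $\lambda\in\Delta$ lies in none of the compact sets $\operatorname{conv}(F_a\cap\Delta)$. Strict separation gives linear forms $\psi_a$ with $\psi_a<\psi_a(\lambda)$ on $F_a\cap\Delta$.

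Consider the polytope

$$\{\mu\in\Delta:\ \psi_a(\mu)=\psi_a(\lambda)\text{ for all }a<q\}.$$

It contains $\lambda$ and is cut from $\mathbb R^K_+$ by $q$ equations, so its vertices are $q$-sparse. A vertex $\mu$ that maximizes $\psi_q$ has $\psi_a(\mu)\ge\psi_a(\lambda)$ for all $a\in[q]$. It therefore lies in no $F_a$, a contradiction. ∎

### A.2 Proof of Lemma 2

The saving of $1/\tau$ comes from the following fact: with at least three labels, a disagreement between two cost vectors cannot stay local. Let $B_s$ be the centered Euclidean ball of radius $s$ in $\mathbb R^{q-1}$, and write $|\cdot|$ for volume.

**Lemma A.1.** *Let $q\ge3$, and let $v_a,v'_a$, for $a\in[q]$, be affine functions on $\mathbb R^{q-1}$. Let $D$ be the set of $z$ at which $\arg\min_av_a(z)$ and $\arg\min_av'_a(z)$ are disjoint. For $\tau\le1/8$,*

$$|D\cap B_\tau|\le56q^2\tau\,|D\cap B_{1/2}|.$$

*Proof.* Put $v^t=(1-t)v+tv'$. For a pair $a<b$, define

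$$\psi_t=v^t_a-v^t_b,\qquad u=\psi_0-\psi_1,\qquad W^t=\{z:\ a\text{ and }b\text{ both minimize }v^t(z)\},$$

and let $D_{ab}=\bigcup_{0<t<1}W^t\setminus\{u=0\}$.

For fixed $z$, the function $t\mapsto\min_iv^t_i(z)$ is concave and piecewise affine. It is affine on $[0,1]$ exactly when $v(z)$ and $v'(z)$ have a common minimizer. Otherwise it has a kink in $(0,1)$, which means two minimizers with different slopes. Hence $D=\bigcup_{a<b}D_{ab}$, and it suffices to prove

$$|D_{ab}\cap B_\tau|\le112\tau\,|D_{ab}\cap B_{1/2}|. \tag{5}$$

*Step 1: each wall $W^t$ extends in some direction.* The set $W^t$ is defined by the equation $\psi_t=0$ and $q-2\ge1$ affine inequalities. Choose a unit vector $e$ orthogonal to the normals of the equation and of all but one inequality. This is possible because it imposes only $q-2$ conditions in $\mathbb R^{q-1}$. Choose the sign of $e$ to respect the last inequality. Then $W^t+se\subseteq W^t$ for all $s\ge0$.

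Let $dA$ be Lebesgue measure on the affine subspace $\{\psi_t=0\}$. We claim that every affine function $f$ satisfies

$$\int_{W^t\cap B_\tau}|f|\,dA\le112\tau\int_{W^t\cap B_{1/2}}|f|\,dA. \tag{6}$$

The integral $\int_0^1|\alpha_0+\alpha_1s|\,ds$ is at least $|\alpha_0+\alpha_1/2|$ and at least $|\alpha_1|/4$. It is therefore at least $(|\alpha_0|+|\alpha_1|)/7$.

Now take a line $z+\mathbb Re$ with $z\in W^t\cap B_\tau$, and let $f^*=\max_{|s|\le1/4}|f(z+se)|$. The line meets $B_\tau$ only where $|s|\le2\tau$, so it contributes at most $4\tau f^*$ to the left integral. The segment $0\le s\le1/4$ lies in $W^t\cap B_{1/2}$, so it contributes at least $f^*/28$ to the right integral. Fubini's theorem gives (6).

*Step 2: integrating over the walls.* Note that $\psi_t=\psi_0-tu$.

Suppose first that $\psi_{t_0}\equiv0$ for some $t_0\in(0,1)$. Then $W^t\subseteq\{u=0\}$ for $t\ne t_0$. So $D_{ab}$ is either empty or equal to $W^{t_0}$ up to a null set, and (6) with $f=1$ gives (5).

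Otherwise, let $t(z)=\psi_0(z)/u(z)$ on the open set where $u\ne0$ and this ratio lies in $(0,1)$. Its gradient is $(\nabla\psi_t)/u(z)$ at $t=t(z)$. This is nonzero, because $\psi_{t(z)}$ vanishes at $z$ but not identically. For any ball $B$, the coarea formula gives

$$|D_{ab}\cap B|=\int_{\{t\in(0,1):\,\nabla\psi_t\ne0\}}\frac1{\|\nabla\psi_t\|_2}\int_{W^t\cap B}|u|\,dA\,dt.$$

Now (6) with $f=u$ gives (5). ∎

*Proof of Lemma 2.* Let $\operatorname{Dis}(U,U')$ be the cone of weights at which $U$ and $U'$ have no common optimal label. These sets are a fixed Boolean combination of at most $2q^2$ halfspaces in $\mathbb R^q$, so their VC dimension is at most $C$.

Let $\Lambda=\log(4/\beta)$. Let $\pi$ be the law of $(e^{\xi_1},\dots,e^{\xi_{q-1}},1)$, with $\xi$ uniform on $[-\Lambda,\Lambda]^{q-1}$. Set $\kappa=c\tau^r\Lambda^{1-q}$ for a small $c$. By (F1), there are $T\le C\tau^{-r}\Lambda^q$ probes that meet every $\operatorname{Dis}(U,U')$ of $\pi$-measure at least $\kappa$.

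Suppose that some $\mu$ with $\|\mu\|_1=1$ lies in no $C_a(\theta)$. Then for each $a$ there is a consistent matrix $U^a$ with

$$\operatorname{reg}_{U^a}(\mu,a)>\sum_k(\tau\mu_k+2\beta)\operatorname{osc}_k(U^a).$$

For $z\in\mathbb R^{q-1}$, define $\omega(z)_k=(\mu_k+\beta)(1+z_k)$, with $z_q=0$. If $z\in B_\tau$, then $|\omega(z)_k-\mu_k|\le\tau\mu_k+2\beta$. Hence $\operatorname{reg}_{U^a}(\omega(z),a)>0$ for every $a$, and no label is optimal at $\omega(z)$ for all of $U^1,\dots,U^q$.

The sums $S^j=U^1+\dots+U^j$ are also consistent with $\theta$. For $z\in B_\tau$, let $j<q$ be the last index such that $U^1,\dots,U^j$ share an optimal label at $\omega(z)$. Their shared optimal labels are exactly the optimal labels of $S^j$, so $\omega(z)\in\operatorname{Dis}(S^j,U^{j+1})$.

Thus for some $j$, the set $D=\{z:\omega(z)\in\operatorname{Dis}(S^j,U^{j+1})\}$ fills at least a $1/q$ fraction of $B_\tau$. It follows that $|D\cap B_{1/2}|\ge c'\tau^r$ for some $c'>0$ depending on $q$. This is immediate for $q=2$ and follows from Lemma A.1 for $q\ge3$.

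The map $z\mapsto\big(\log(\omega(z)_k/\omega(z)_q)\big)_{k<q}$ sends $B_{1/2}$ injectively into $[-\Lambda,\Lambda]^{q-1}$, with Jacobian at least $(2/3)^{q-1}$. So $\pi(\operatorname{Dis}(S^j,U^{j+1}))\ge\kappa$, and this set contains a probe $\omega_t$. But $\theta_t$ is optimal at $\omega_t$ for both matrices, a contradiction. ∎

### A.3 Proof of Theorem 1

Fix $\lambda$ in the net. By assumption there is a committee $\mathbf h^\star$ such that, for $\nu$-almost every $x$ and every $I$, the rows $I$ of $U(x)$ are consistent with $(h^\star_{I,t}(x))_t$.

Since $p_k\bar\ell_{ka}=\rho_kU_{ka}$, the expectation of $\widehat\Gamma_j$ for fixed committees is

$$\Gamma_j(\mathbf h,\mathbf h')=\sum_{I\in\mathcal I_j}\int\Big[\operatorname{reg}_U(\mu^I,g_{\mathbf h})-\operatorname{reg}_U(\mu^I,b^I)\Big]d\nu.$$

**Step 1: population inequalities.** We have $w_k\operatorname{osc}_k(U)\le\lambda_kp_k$, $\operatorname{osc}_k(U)\le1$, $\|w\|_1\le1$ and $\nu(\mathcal X)=K$. By (3), the slack terms of Lemma 2 therefore add up to

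$$\sum_I\int\sum_{k\in I}(\tau\mu^I_k+2\beta\|\mu^I\|_1)\operatorname{osc}_k(U)\,d\nu\le\tau+2qK\beta=2\tau.$$

If $\mathbf h_j=\mathbf h^\star_j$, then $\operatorname{reg}_U(\mu^I,g_{\mathbf h})$ is at most its slack term for every $I\in\mathcal I_j$. Hence

$$\mathbf h_j=\mathbf h_j^\star\quad\Longrightarrow\quad\Gamma_j(\mathbf h,\mathbf h')\le2\tau\ \text{ for all }\mathbf h'. \tag{7}$$

If instead $\mathbf h'=\mathbf h^\star$, then $\operatorname{reg}_U(\mu^I,b^I)$ is at most its slack term. By (2), (3) and sublinearity, every $\mathbf h$ satisfies

$$\mathcal T_\lambda(g_{\mathbf h})-\inf_{\mathcal F_{\rm all}}\mathcal T_\lambda\le\sum_I\int\operatorname{reg}_U(\mu^I,g_{\mathbf h})\,d\nu\le2\tau+\sum_{j=1}^J\Gamma_j(\mathbf h,\mathbf h^\star). \tag{8}$$

**Step 2: concentration, one group of tasks at a time.** By (3), $|\varphi_{j,k}|\le\lambda_k$. Also, $\varphi_{j,k}=0$ unless $k\in G_i$ for some $i\ge j$. By downward induction, $\widehat{\mathbf h}_j$ therefore depends only on the data of $G_j,\dots,G_J$.

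Fix $i\ge j$ and condition on the data of $G_{i+1},\dots,G_J$. This fixes $\widehat{\mathbf h}_{i+1},\dots,\widehat{\mathbf h}_J$ and does not affect the law of the data of $G_i$. Let $\mathbf h$ range over all committees with these last blocks, and let $\mathbf h'$ be arbitrary.

The first $i$ blocks have at most $2^iK^{q-1}T$ members in total, and $\varphi_{j,k}$ depends on $\mathbf h'$ only through $\mathbf h'_j$. By (F2), the number $\Pi$ of value vectors on the data of $G_i$ satisfies

$$\log\Pi\le2^{i+1}K^{q-1}Td_{\mathcal H}\log(nKq^2).$$

Moreover, $\sum_{k\in G_i}\lambda_k^2\le2^{i-1}\lambda_{2^{i-1}}^2$. Apply (F3) with failure probability $\delta'=\delta(\varepsilon/6)^K/J^2$. Uniformly over these committees, the tasks in $G_i$ contribute at most $C\,2^{i-1}\lambda_{2^{i-1}}\,\eta$ to $|\widehat\Gamma_j-\Gamma_j|$, where

$$\eta=\sqrt{\frac{K^{q-1}Td_{\mathcal H}\log(nKq^2)+\log(2/\delta')}{n}}.$$

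Because $\lambda$ is sorted, $\sum_i2^{i-1}\lambda_{2^{i-1}}\le2$. The assumed sample size makes $2C\eta\le\tau$, since $T\le C\tau^{-r}\log^q(1/\beta)$ and $r+2=\max\{3,q\}$.

Take a union bound over $i$, $j$ and the net. With probability at least $1-\delta$, for every net point and every $j$,

$$|\widehat\Gamma_j(\mathbf h,\mathbf h')-\Gamma_j(\mathbf h,\mathbf h')|\le\tau\quad\text{whenever }\mathbf h_l=\widehat{\mathbf h}_l\text{ for all }l>j. \tag{9}$$

**Step 3: putting everything together.** By (7) and (9), the block $\mathbf h^\star_j$ has objective value at most $3\tau$ in round $j$ of Algorithm 1. So does the minimizer $\widehat{\mathbf h}_j$. The maximum in that round includes the blocks chosen later and the rival $\mathbf h^\star$, so $\widehat\Gamma_j(\widehat{\mathbf h},\mathbf h^\star)\le3\tau$. By (9), $\Gamma_j(\widehat{\mathbf h},\mathbf h^\star)\le4\tau$.

Now (8) bounds the excess trade-off by $(2+4J)\tau\le\varepsilon/2$ at every net point. The excess trade-off of a fixed model is 1-Lipschitz in $\lambda$ for the $\ell_1$-norm, which gives (1). ∎

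### A.4 Proofs of Proposition 1 and Theorem 2

**A conflict at one input.** Let $M=\max\{m,q-1\}$ and $\gamma=32q(M+1)\varepsilon$. Take $\varepsilon$ small enough that $\gamma<1/(12qM^2)$.

There are $M+1$ roles, numbered $0,\dots,M$. Roles $1,\dots,q-1$ are *core* roles, and the others are *shared*. For $w\in\mathbb R^{M+1}_+$, let $w_{\rm co}$ and $w_{\rm sh}$ be the averages of $w$ over the two sets. Each set has at most $M$ elements.

Let $Z=\mathbb R$ if $q=2$, and let $Z=\{z\in\mathbb R^{q-1}:\sum_az_a=0\}$ otherwise. Thus $\dim Z=r$. A *tilt* is a tuple $\zeta\in Z^M$ with $\|\zeta_k\|_\infty\le1/(4M^2)$ for all $k$. Put

$$y_\zeta(w)=y_0(w)+\sum_{k=1}^M(w_k-w_0)\zeta_k,\qquad y_0(w)=\begin{cases}w_{\rm co}-w_{\rm sh},&q=2,\\ (w_a-w_{\rm co})_{a<q},&q\ge3.\end{cases}$$

Given a bit $\sigma\in\{\pm1\}$, define the scores

$$\begin{aligned}q=2:&\quad v_1=0,&v_2&=y_\zeta(w)+\sigma\gamma w_0;\\ q\ge3:&\quad (v_a)_{a<q}=y_\zeta(w),&v_q&=2M\gamma(w_{\rm co}-w_{\rm sh})+\sigma\gamma w_0.\end{aligned}$$

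They are linear in $w$, say $v_a=\sum_kw_kV_{ka}$, and $|V_{ka}|\le2$. Let role $k$ draw label $a$ with probability

$$\frac1q+\frac1{8q}\Big(V_{ka}-\frac1q\sum_bV_{kb}\Big)\ \ge\ \frac1{2q}.$$

Then the optimal labels for the weights $w$ are the maximizers of $v$. Only role 0 depends on $\sigma$. At $w=(1,\dots,1)$ we have $v_a=0$ for $a<q$ and $v_q=\sigma\gamma$.

Say that $w$ *sees* the bit if the smallest maximizer of $v$ depends on $\sigma$.

**Lemma A.2.**

1. *If $w$ sees the bit, then $w_0,w_1,\dots,w_{q-1}>0$.*
2. *For every $B\ge C\log(1/\gamma)$ there are $\lfloor cB\gamma^{-r}\rfloor$ tilts such that each $w$ with a zero coordinate sees the bit for at most $B$ of them.*

*Proof.* Normalize $\|w\|_\infty=1$. Then $\|y_\zeta(w)-y_0(w)\|_\infty\le1/(4M)$ and $\max\{w_{\rm co},w_{\rm sh}\}\ge1/M$. If $w$ sees the bit, then $w_0>0$ and

$$v_q\big|_{\sigma=+1}>\max_{a<q}v_a\ge v_q\big|_{\sigma=-1}.$$

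For $q=2$ this gives $|y_\zeta(w)|\le\gamma$. If $w_1=0$, then $y_\zeta(w)\le-3/(4M)$, which is impossible.

For $q\ge3$, the entries of $y_\zeta(w)$ sum to zero, so $\max_{a<q}v_a\ge\|y_\zeta(w)\|_\infty/q\ge0$. Since $v_q\le3M\gamma$, we get

$$\|y_\zeta(w)\|_\infty\le3qM\gamma. \tag{10}$$

Also $v_q|_{\sigma=+1}>0$ and $w_0\le Mw_{\rm sh}$. These give $w_{\rm co}>w_{\rm sh}/2$, and hence $w_{\rm co}\ge1/(2M)$. Every core weight is then at least $1/(2M)-1/(4M)-3qM\gamma>0$. This proves part 1, and (10) holds in both cases.

For part 2, draw the vectors $\zeta_k$ independently and uniformly from their allowed range. Let

$$\Omega=\{w\ge0:\ \|w\|_\infty=1,\ \min_kw_k=0\}.$$

Each $w\in\Omega$ has $|w_k-w_0|\ge1/2$ for some $k\ge1$. Conditioning on the other vectors shows that $y_\zeta(w)$ has a density on $Z$ bounded by $C$. Hence

$$\mathbb P\big(\|y_\zeta(w)\|_\infty\le(3qM+3)\gamma\big)\le C\gamma^r.$$

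Draw $\lfloor cB\gamma^{-r}\rfloor$ independent tilts, with $c$ small. The number of tilts for which this event occurs has mean at most $B/6$. By the Chernoff bound it exceeds $B$ with probability at most $2^{-B}$.

Take a union bound over an $\ell_\infty$-net of $\Omega$ with radius $\gamma$ and size at most $(2/\gamma)^{M+1}$. For some choice of tilts, the count is at most $B$ at every net point. Since $y_\zeta$ is 3-Lipschitz in the supremum norm, (10) proves the claim for all $w\in\Omega$. ∎

**The instances.** Take tilts $\zeta^1,\dots,\zeta^{N_0}$ and an integer $1\le L\le K/(M+1)$. Let

$$\mathcal X=[L]^{q-1}\times[N_0],\qquad N=|\mathcal X|,\qquad\mathcal G=[q]^{\mathcal X}.$$

The class $\mathcal G$ has Natarajan dimension $N$. There are two kinds of tasks.

- Each shared role is played by one task with uniform marginal.
- For each $a<q$ and $i\in[L]$, a core task $(a,i)$ is uniform on the points whose $a$-th coordinate is $i$.

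This uses at most $(M+1)L\le K$ tasks. Any remaining tasks have uniform marginals.

Fix $\sigma\in\{\pm1\}^{\mathcal X}$. At $x=(i_1,\dots,i_{q-1},j)$, use the tilt $\zeta^j$ and the bit $\sigma_x$, with task $(a,i_a)$ in role $a$. A task with no role at $x$ has a uniform label there.

For $m$-sparse $\mu$, let $w^x$ list the weights that $\mu$ gives to the $M+1$ tasks with a role at $x$. Let $h_{\mu,\sigma}(x)$ be the smallest optimal label for $w^x$. Define $\mathcal H$ as the set of all $h_{\mu,\sigma}$, over all such $\mu$ and all $\sigma$.

Then $(\mathrm L_m)$ holds for every $\sigma$. So does $(\mathrm T_m)$: up to a common factor, the marginals only multiply the core weights by $L$, and this preserves sparsity.

**Parameters for Proposition 1.** Take $L=1$, $N_0=d_{\mathcal G}$, and all tilts equal to zero. Since $m<q$, no $m$-sparse vector sees any bit, by part 1 of Lemma A.2. Each $h_{\mu,\sigma}$ is therefore constant and independent of $\sigma$, so revealing it gives no information. Here $N=d_{\mathcal G}$.

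**Parameters for Theorem 2.** Now $M=m$. Set $B=d_{\mathcal H}/(2m^{q-1})$ and

$$N_0=\min\{d_{\mathcal G},\lfloor cB\gamma^{-r}\rfloor\},\qquad L=\min\Big\{\Big\lfloor\frac K{m+1}\Big\rfloor,\ \big\lfloor(d_{\mathcal G}/N_0)^{1/(q-1)}\big\rfloor\Big\}.$$

Use $N_0$ of the tilts from part 2 of Lemma A.2. Then

$$c\min\{d_{\mathcal G},\,K^{q-1}d_{\mathcal H}\varepsilon^{-r}\}\le N\le d_{\mathcal G}.$$

We bound $|\mathcal H|$. For $m$-sparse $\mu$, at most $m^{q-1}$ tuples $(i_1,\dots,i_{q-1})$ have all their core weights positive. For each such tuple, $w^x\in\mathbb R^{m+1}$ is independent of $j$ and has a zero coordinate. By Lemma A.2, $h_{\mu,\sigma}$ depends on at most $m^{q-1}B=d_{\mathcal H}/2$ of the bits.

The map $\sigma\mapsto h_{\mu,\sigma}$ is determined by the signs of at most $q^2N$ linear forms in $\mu$, namely the score differences at each $x$ for both values of the bit. There are at most $K^m$ choices of $m$ coordinates to support $\mu$. On each, these forms have at most $\sum_{i\le m}2^i\binom{q^2N}{i}\le(2q^2N+1)^m$ sign patterns. Therefore

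$$\log_2|\mathcal H|\le\frac{d_{\mathcal H}}2+m\log_2\big(K(2q^2N+1)\big)\le d_{\mathcal H}.$$

The last step uses $N\le CK^{q-1}d_{\mathcal H}\varepsilon^{-r}$ and $d_{\mathcal H}\ge C\log(K/\varepsilon)$. In particular, $\mathcal H$ has Natarajan dimension at most $d_{\mathcal H}$.

**Minimax lower bound.** Let $\lambda$ give weight $1/(M+1)$ to each shared task and $1/((M+1)L)$ to each core task. At every $x$, each of the $M+1$ roles then has weight $\lambda_kP^k_X(x)=1/((M+1)N)$.

Define $\widehat\sigma_x=+1$ if $\widehat g_\lambda(x)=q$, and $\widehat\sigma_x=-1$ otherwise. Let $\mathrm{err}$ be the fraction of points with $\widehat\sigma_x\ne\sigma_x$. Then

$$\mathcal T_\lambda(\widehat g_\lambda)-\inf_{\mathcal G}\mathcal T_\lambda=\frac{\gamma}{8q(M+1)}\cdot\mathrm{err}=4\varepsilon\cdot\mathrm{err}.$$

A learner that satisfies (1) with $\delta=1/6$ thus has $\mathbb E[\mathrm{err}]\le\frac14\cdot\frac56+\frac16=\frac38$ for every $\sigma$.

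Flipping $\sigma_x$ changes only the label distribution of the task in role 0, and only at $x$. The $\chi^2$-divergence between the two label distributions is at most $2q(\gamma/(4q))^2\le\gamma^2$. So the Kullback–Leibler divergence between the two samples is at most $n\gamma^2/N$.

If $n\le N/(32\gamma^2)$, Pinsker's inequality bounds their total variation distance by $1/8$. For uniformly random $\sigma$, each bit is then wrong with probability at least $7/16>3/8$, a contradiction. Hence $n\ge cN/\varepsilon^2$, which proves both results. ∎

### A.5 Proof of Corollary 1

Append an independent uniform $t\in[0,1)$ to both the input and the label of each sample. For a binary prediction $b\in\{0,1\}$, use the loss $(1+b\,\partial\ell_k(y,t))/2\in[0,1]$, where $\partial$ is the right derivative in the prediction.

Fix $x$ and nonnegative weights, and let $F$ be the weighted conditional risk of the original problem at $x$. It is convex. For a binary classifier $f$, put $g_f(x)=\int_0^1f(x,t)\,dt$. Since $\partial F$ is non-decreasing,

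$$\int_0^1f(x,t)\,\partial F(t)\,dt\ \ge\ F(g_f(x))-F(0), \tag{11}$$

with equality when $f(x,t)=\mathbf 1\{t<g_f(x)\}$.

If $h(x)$ minimizes $F$, then $\mathbf 1\{t<h(x)\}$ is an optimal binary prediction for every $t$. So the binary tasks inherit $(\mathrm T_2)$ or $(\mathrm L_2)$ for the subgraphs of $\mathcal H$, which have VC dimension $d$. By (11), the excess trade-off of $g_f$ is at most twice that of $f$. Theorem 1 with $q=2$ gives the upper bound.

For the lower bound, use Theorem 2 with $q=m=2$, labels $\{0,1\}$, and $d_{\mathcal G}$ large. The conditional absolute risk is affine in the prediction, so the same class $\mathcal H$ satisfies the assumptions. Rounding a predictor at $1/2$ at most doubles its excess trade-off, so the classification lower bound applies. ∎
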